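# The capacity error function for correcting and detecting binary unidirectional and symmetric errors with noiseless feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Codes for optical links and memories are often required to do more than correct unidirectional errors. They should also correct some errors of mixed type, and they should raise an alarm when there are too many errors.

We consider binary codes of length $n$ with complete noiseless feedback and adversarial errors. The codes must correct $\tau_1n$ symmetric errors as well as $\tau_2n$ unidirectional errors, and detect $\delta_1n$ symmetric errors as well as $\delta_2n$ unidirectional errors. We determine the optimal asymptotic rate as a function of all four parameters. It follows that the rate $(1-2\tau)\log_2\frac{1+\sqrt5}{2}$, obtained by Deppe, Lebedev and Maringer for correcting $\tau n$ unidirectional errors, is the exact optimum for $\sqrt5-2\le\tau\le\frac12$ once all unidirectional errors must be detected. Moreover, for $0<R<1$, one family of codes of rate $R$ can be asymptotically optimal for both the symmetric and the unidirectional channel if and only if $R\ge R_0\approx0.075$.

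**Keywords:** error-correcting codes, error detection, unidirectional errors, feedback

## 1. Introduction

In the combinatorial channel model, an adversary may corrupt up to a fraction $\tau$ of the transmitted symbols. An error pattern is *unidirectional* if its errors are all of type $1\to0$ or all of type $0\to1$. Errors without this restriction are called *symmetric*. The best asymptotic rate, as a function of the error fraction, is the capacity error function.

For binary symmetric errors with noiseless feedback, this function is due to Berlekamp [1] and Zigangirov [2]. Deppe, Lebedev and Maringer [3] showed that unidirectional errors are cheaper. Their modified rubber method achieves the rate $(1-2\tau)\log_2\varphi$, where $\varphi=(1+\sqrt5)/2$. For the Z-channel, which has only errors $1\to0$, Deppe, Lebedev, Maringer and Polyanskii [4] later achieved a positive rate for every $\tau<1$. They also gave an upper bound, which does not match their lower bound.

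These results promise nothing if the channel makes too many errors or an error in the wrong direction. Without feedback, such guarantees are a classical subject. Berger [5] constructed codes that detect all unidirectional errors. Bose and Rao [6] combined this with the correction of symmetric errors, and Weber, de Vroedt and Boekee [7] studied arbitrary combinations of correction and detection. With feedback, general sets of error patterns were treated by Ellis and Nyman [8] for a bounded number of errors. Decoding with an erasure option on probabilistic channels is studied in [9].

In this paper we determine the feedback capacity error function for the combined requirements, for the binary alphabet and linearly many errors. The result shows how far the rubber rate of [3] can be improved. For $\sqrt5-2\le\tau\le1/2$, every asymptotically better code must decode some unidirectional error pattern to a wrong message, while the rubber rate itself is achievable without any such wrong decoding. Without feedback, detecting all unidirectional errors costs no rate. Our construction uses random coding, and we make no claim about its complexity.

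## 2. Binary codes with feedback and error detection

Logarithms are to the base 2, and $h$ denotes the binary entropy function.

**Definition 1.** An encoding algorithm of length $n$ for the message set $\mathcal M=\{1,\dots,M\}$ consists of functions $c_i:\mathcal M\times\{0,1\}^{i-1}\to\{0,1\}$, $1\le i\le n$. Given a received sequence $y^u$, the word of the message $m$ is
$$x^u(m)=\big(c_1(m),c_2(m,y^1),\dots,c_u(m,y^{u-1})\big).$$
The *errors* of $m$ are the positions where this word differs from $y^u$, and $e_m(u)$ is their number. We call $m$ *pure* at time $u$ if its errors are unidirectional. This includes the case of no errors.

Both parties can compute these quantities for every message. A message that has ceased to be pure never becomes pure again.

**Definition 2.** Let $t_1\le t_2\le d_2$ and $t_1\le d_1\le d_2$ be nonnegative integers. Given $y^n$, a message $m$ is

1. *correctable* if $e_m(n)\le t_1$, or if $m$ is pure and $e_m(n)\le t_2$;
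2. *detectable* if $e_m(n)\le d_1$, or if $m$ is pure and $e_m(n)\le d_2$.

A *conflict* is a pair of distinct messages $a,b$ such that $a$ is correctable and $b$ is detectable. The algorithm is *successful* if no $y^n$ has a conflict.

Equivalently, some decoder returns the sent message after every correctable error pattern, and returns the sent message or an alarm after every detectable one. The inequalities between the parameters only express that correction implies detection and that unidirectional errors are special symmetric errors.

**Definition 3.** Let $0\le\tau_1\le\tau_2\le\delta_2\le1$ and $\tau_1\le\delta_1\le\delta_2$. Let $M_n$ be the largest number of messages of a successful algorithm of length $n$ with $t_i=\lfloor\tau_in\rfloor$ and $d_i=\lfloor\delta_in\rfloor$. The capacity error function is
$$C(\tau_1,\tau_2,\delta_1,\delta_2)=\limsup_{n\to\infty}\tfrac1n\log M_n .$$

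The theorem of Berlekamp and Zigangirov [1, 2] states that $C(\tau,\tau,\tau,\tau)$ equals
$$C_S(\tau)=\begin{cases}1-h(\tau)&\text{if }0\le\tau\le(3+\sqrt5)^{-1},\\ (1-3\tau)\log\varphi&\text{if }(3+\sqrt5)^{-1}\le\tau\le\frac13,\\ 0&\text{if }\tau\ge\frac13.\end{cases}\tag{1}$$
The rate achieved in [4] for the Z-channel without detection is
$$R_Z(\tau)=\tau\log\tau-(1+\tau)\log\frac{1+\tau}2 .$$

For $v>\xi\ge0$ put $Z(v,\xi)=vR_Z(\xi/v)$ and $S(v,\xi)=vC_S(\xi/v)$. For $v\le\xi$ put both equal to $0$. Differentiation gives
$$Z(v,\xi)=\sup_{0<\eta\le1}\big[v\log(2-\eta)+\xi\log\eta\big],\tag{2}$$
$$S(v,\xi)=\max\Big\{0,\ \sup_{0<\theta\le\varphi^{-3}}\Big[v\log\frac2{1+\theta}+\xi\log\theta\Big]\Big\}.\tag{3}$$
For $v>\xi>0$ the maximizer in (2) is $\eta=2\xi/(v+\xi)$. The function $Z$ is continuous, convex and homogeneous of degree one. It is nonincreasing in $\xi$, and it is nondecreasing and 1-Lipschitz in $v$.

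**Theorem 1.** *For all parameters as in Definition 3, the limit of $\frac1n\log M_n$ exists and*
$$C(\tau_1,\tau_2,\delta_1,\delta_2)=\min\Big\{S(1-\delta_1+\tau_1,\tau_1),\ \min_{0\le\xi\le\tau_2}Z\big(1-\lambda(\xi),\xi\big)\Big\},\tag{4}$$
*where*
$$\lambda(\xi)=\max\big\{\tau_2+\delta_1,\ \min\{2\tau_2,\ \delta_2+\max(\xi,\tau_1)\}\big\}-2\xi .$$

We denote the right-hand side of (4) by $C^*$. The upper bound is proved in Section 3 and the lower bound in Sections 4 and 5. Both proofs use the integers
$$n_1=n-d_1+t_1,\qquad T(e)=\max\big\{t_2+d_1,\ \min\{2t_2,\ d_2+\max(e,t_1)\}\big\}-2e .$$
For $0\le e\le t_2$ we have $T(e)\ge0$ and $T(e)=n\lambda(e/n)+O(1)$. The number $T(e)$ will turn out to be, up to lower order terms, the time needed to separate two pure messages with $e$ errors each.

## 3. An upper bound on the capacity error function

The adversary first keeps two messages alive and then plays them against each other. Attacks with these two phases underlie Berlekamp's tangent bound [1] and the babble-and-push argument of [10]. On the Z-channel the first phase needs care, because the sender controls how often an error is possible. We let the noise adapt to the sender, and we reveal the error counts from time to time so that their sum is concentrated.

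**Lemma 1.** *Let $v,\xi\ge0$, $R>Z(v,\xi)$, $u=vn+O(1)$ and $e=\lfloor\xi n\rfloor$. For large $n$, every encoding algorithm with at least $2^{Rn}$ messages has a received sequence $y^u$ for which two messages have at most $e$ errors each, all of type $1\to0$.*

**Proof:** By continuity we can choose $\tau\in[0,1]$ such that $vR_Z(\tau)<R$ and either $\tau=0$ or $\tau v<\xi$. Let the message be uniformly distributed. Divide the $u$ positions into blocks of length $\lceil\sqrt n\rceil$, the last one possibly shorter. An observer sees every output symbol. After block $j$, the observer is also told the number $E_j$ of errors in that block.

Let $p_i$ be the conditional probability that the $i$th input is 1, given everything observed before. If that input is 1, the channel turns it into 0 with probability $\min(1,\tau/p_i)$. Given the observations, each symbol is therefore in error with probability at most $\tau$.

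Subtract from $E_j$ its conditional expectation at the start of block $j$. This gives $O(\sqrt n)$ martingale differences of size $O(\sqrt n)$, so their sum has variance $O(n^{3/2})$. By Chebyshev's inequality, $\sum_jE_j\le e$ with probability $1-o(1)$. For $\tau=0$ there are no errors at all.

Given the past observations, the $i$th output depends on the message only through the $i$th input. If $p_i\le\tau$, this output is constant. Otherwise its mutual information with the input is
$$h(p_i-\tau)-p_ih(\tau/p_i)=\tau\log\tau-p_i\log p_i-(1+\tau-p_i)\log(1+\tau-p_i).$$
By concavity this is at most $R_Z(\tau)$, its value at $p_i=(1+\tau)/2$. By the chain rule, all observations together carry at most $uR_Z(\tau)+O(\sqrt n\log n)$ bits about the message.

If the lemma were false, $y^u$ would determine the message whenever $\sum_jE_j\le e$. By Fano's inequality the observations would then carry at least $(1-o(1))Rn$ bits, a contradiction. ∎

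**Lemma 2.** *Let $e\le t_2$ and $n-T(e)\le u\le n$. Suppose that for some $y^u$ two messages have at most $e$ errors each, all of type $1\to0$. Then the algorithm is not successful.*

**Proof:** Give each of the two messages a counter that starts at $e$ and increases by one with each further error. If both messages send the same symbol, the adversary delivers it. If they send different symbols, the adversary delivers 0 as long as both counters are below a level $N$. Once a counter equals $N$, the adversary always delivers the symbol of that message, which then stays pure with counter $N$. At the end, the sum of the counters is at most $2e+T(e)$. There are two cases.

1. Suppose $2e+T(e)=t_2+d_1$, and take $N=t_2$. If the level is never reached, both messages are correctable. Otherwise the message at level $N$ is correctable, and the other one has at most $d_1$ errors.

2. Suppose $2e+T(e)=\min\{2t_2,d_2+\max(e,t_1)\}$, and take $N=d_2$. If the level is never reached, or the messages never differ after it is reached, then both are pure and detectable. The smaller counter is at most $t_2$, so its message is correctable. Otherwise the message at level $N$ is detectable, and the other counter is larger than $e$ and at most $\max(e,t_1)$. Hence that counter is at most $t_1$.

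In each case there is a conflict. ∎

**Proof of the upper bound in Theorem 1:** Suppose two messages have at most $t_1$ errors each at time $n_1$. If the adversary follows one of them from then on, the other ends with at most $d_1$ errors, which is a conflict. So the first $n_1$ symbols of a successful algorithm correct $t_1$ symmetric errors. By (1), $C\le S(1-\delta_1+\tau_1,\tau_1)$.

Now let $0\le\xi\le\tau_2$ and $R>Z(1-\lambda(\xi),\xi)$. Apply Lemma 1 with $v=\max\{0,1-\lambda(\xi)\}$ and $u=\max\{0,n-T(\lfloor\xi n\rfloor)\}$, and then apply Lemma 2. For large $n$, no algorithm with at least $2^{Rn}$ messages is successful. ∎

## 4. Constructing a basic algorithm using forecasts

The receiver does not know which kind of error pattern it faces. Many errors of type $1\to0$ call for words of large weight, while symmetric errors call for balanced words. We construct one algorithm that serves both purposes at all times.

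Fix $R,\varepsilon>0$ and $0<\theta\le\varphi^{-3}=\sqrt5-2$. Put
$$\beta=\frac2{1+\theta},\qquad r=\frac{\log(1/\theta)}{\log\beta},\qquad k=(R+\varepsilon)n,\qquad K=\lceil4/\varepsilon\rceil .$$
Then $\varphi\le\beta<2$, and
$$r\ge3,\qquad \tfrac45(\beta-1)\ge\ln\beta .\tag{5}$$
The first inequality follows from $(1+\theta)^3-8\theta=(\theta-1)(\theta^2+4\theta-1)\ge0$. The second holds at $\beta=\varphi$, where the two sides are $0.494\ldots$ and $0.481\ldots$, and their difference increases from there on.

From now on, all $O$- and $o$-terms are uniform in the messages, the time and the received sequence.

**Theorem 2.** *For large $n$ there is an encoding algorithm of length $n$ with $\lceil2^{Rn}\rceil$ messages such that, for every $u\le n$ and every $y^u$:*

*(i) the Hamming weights of any two words $x^u(a)$ and $x^u(b)$ differ by $o(n)$;*

*(ii) any two distinct messages satisfy $r\big(e_a(u)+e_b(u)\big)\ge2(u-k/\log\beta)-o(n)$;*

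*(iii) all but at most $K$ of the pure messages satisfy $Z(u,e_m(u))\le k+o(n)$.*

We call this the *basic algorithm*. The rest of this section constructs it and proves Theorem 2.

Several ingredients are known. Subblocks of constant weight are used in [4], and lists of bounded size at intermediate times are used in [11]. The recursion below is a simple calibrated forecast in the spirit of [12]. The potential in Lemma 5 is that of Blackwell's approachability theorem [13], and the constant $1/3$ there is that of Berlekamp's three-message argument [1].

Let $\ell=\lfloor n^{1/4}\rfloor$. A *cell* consists of $\ell$ consecutive symbols. A *frame* consists of $2\ell^2$ cells and has length $F=2\ell^3=o(n)$. We construct $\lceil n/F\rceil$ frames and truncate to length $n$.

Let $f_j$ be the fraction of zeros received in cell $j$. Define
$$\pi_1=\tfrac12,\qquad\pi_{j+1}=\pi_j+(f_j-\pi_j)/\ell,\qquad p_j=\lfloor\ell\pi_j\rfloor/\ell .$$
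The forecast $p_j\in[0,1]$ is known before cell $j$ begins.

**Lemma 3.** *Consider any $\ell^2$ consecutive cells, and let $f$ be the mean of $f_j$ over them. Then the mean of $p_j$ is $f+O(1/\ell)$. For every $\gamma\in[0,1]$, the mean of $(p_j-\gamma)(f_j-\gamma)$ is at least $(f-\gamma)^2-O(1/\ell)$.*

**Proof:** We may replace $p_j$ by $\pi_j$. The sum of $f_j-\pi_j=\ell(\pi_{j+1}-\pi_j)$ has absolute value at most $\ell$, which gives the first claim. Furthermore,
$$(\pi_j-\gamma)(f_j-\gamma)=(\pi_j-\gamma)^2+\frac\ell2\big[(\pi_{j+1}-\gamma)^2-(\pi_j-\gamma)^2\big]-\frac{(f_j-\pi_j)^2}{2\ell}.$$
The last two terms have mean $O(1/\ell)$. Jensen's inequality and the first claim bound the mean of the first term. ∎

For a frame, let $f'$ and $f''$ be the fractions of zeros received in its two halves. Put $\Delta=f'-f''$ and $s=f'+f''-1$, so that $|\Delta|+|s|\le1$. When $u$ is a multiple of $F$, define
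$$G(u)=\frac54F\sum_{\text{frames up to }u}(\Delta^2+s^2),\qquad V_m(u)=u-re_m(u)-\frac k{\log\beta}.$$

**Unmarked messages.** Initially every message is unmarked. In cell $j$, an unmarked message sends a word of weight $\ell p_j$. Thus its fraction of ones is the forecast fraction of received zeros. These words are chosen uniformly at random, independently for each message and each sequence received before the cell.

At the end $u$ of a frame, an unmarked message $m$ becomes *marked* for the rest of the transmission if
$$V_m(u)+G(u)>0,\qquad\text{or}\qquad m\text{ is pure and }Z(u,e_m(u))>k.\tag{6}$$

**Lemma 4.** *For large $n$, the words can be chosen so that at most $K$ messages become marked, whatever sequence is received.*

**Proof:** Fix a received sequence $y$, a message $m$ and a frame end $u$. This fixes all $p_j$ and $G(u)$. We bound the probability that the random words of $m$ along $y$ satisfy (6).

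The most likely weight of $\ell$ independent Bernoulli($p_j$) symbols is $\ell p_j$. At the cost of a factor $(\ell+1)^{u/\ell}=2^{o(n)}$, we may therefore assume that all symbols are independent, each being 1 with the probability $p$ of its cell. For a given position, let $z=1$ if the output is 0, and $z=0$ otherwise.

For the first condition in (6), give an error the weight $\theta$ and a correct symbol the weight 1. The expected weight of a position is
$$\beta^{-1}\big[1-4(\beta-1)(p-\tfrac12)(z-\tfrac12)\big].$$
We have $(f'-\frac12)^2+(f''-\frac12)^2=\frac12(\Delta^2+s^2)$. Lemma 3 with $\gamma=\frac12$, applied to each half frame, shows that the sum of $(p-\frac12)(z-\frac12)$ over the first $u$ positions is at least $G(u)/5-o(n)$. Using $1-w\le\exp(-w)$ and (5), we get
$$\mathbb E\,\theta^{e_m(u)}\le\beta^{-u-G(u)}2^{o(n)}.$$
The first condition means $\theta^{e_m(u)}>2^k\beta^{-u-G(u)}$. By Markov's inequality its probability is at most $2^{-k+o(n)}$.

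For the second condition, let $0<\eta\le1$ and $\gamma=1/(2-\eta)\ge\frac12$. Give an error $1\to0$ the weight $\eta$, an error $0\to1$ the weight 0, and a correct symbol the weight 1. The expected weight of a position is $p$ if $z=0$, and $1-(1-\eta)p$ if $z=1$. In both cases it equals
$$\gamma\big[1-\gamma^{-2}(p-\gamma)(z-\gamma)\big].$$
By Lemma 3, the product over the first $u$ positions is at most $\gamma^u2^{o(n)}$, uniformly in $\eta$. So the probability of exactly $e$ errors, all of type $1\to0$, is at most $\eta^{-e}\gamma^u2^{o(n)}$. Optimizing over $\eta$ with (2) gives the bound $2^{-Z(u,e)+o(n)}$. For the other direction, replace $(p,z)$ by $(1-p,1-z)$ and use Lemma 3 with $1-\gamma$. Summing over all $e$ with $Z(u,e)>k$, the second condition also has probability at most $2^{-k+o(n)}$.

Summing over $u$, the message is marked along $y$ with probability at most $2^{-k+o(n)}$. This event depends only on the random words of that message, so the events for different messages are independent. Hence at least $K$ messages are marked with probability at most
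$$\big(\lceil2^{Rn}\rceil\,2^{-k+o(n)}\big)^K\le2^{-K\varepsilon n/2}\le2^{-2n}.$$
There are at most $2^{n+F}$ sequences $y$, so a union bound completes the proof. ∎

We fix such a choice of words.

**Marked messages.** In a frame, all unmarked messages send the same total weight $\omega$. By Lemma 3,
$$\omega=F(1+s)/2+O(F/\ell).$$
To keep the weights of the marked messages close to this, we maintain a number $D$, initially 0. At the start of each frame there are three possibilities.

1. If $D>F$, all marked messages send $1^F$. Put $\omega^*=F$.
2. If $D<-F$, all marked messages send $0^F$. Put $\omega^*=0$.
3. Otherwise the frame is *balanced*, and $\omega^*=F/2$. Each marked message $m$ gets a sign $\sigma_m$, specified in Lemma 5. It sends $0^{F/2}1^{F/2}$ if $\sigma_m=1$, and $1^{F/2}0^{F/2}$ if $\sigma_m=-1$.

After the frame we add $\omega-\omega^*$ to $D$, whether or not any message is marked yet. By induction, $|D|\le3F/2$ at all times.

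For a marked message, put $g_m=\frac32\sigma_m\Delta+\frac12|s|-\frac12$ in a balanced frame and $g_m=0$ in any other frame. Let $E_m$ be its number of errors in the frame, and let $\partial$ be the change of $|D|$. Then
$$F-3E_m+\partial\le Fg_m+O(F/\ell).\tag{7}$$
Indeed, in a balanced frame $E_m=F(1-\sigma_m\Delta)/2$ and $\partial\le F|s|/2+O(F/\ell)$. In case 1, $E_m=F(1+s)/2$ and $\partial=-F(1-s)/2+O(F/\ell)$, so the left side is $-F(1+s)+O(F/\ell)$. Case 2 is the same with $-s$ in place of $s$.

The terms $\partial$ telescope, and $r\ge3$. So over any run of frames during which $m$ is marked, (7) gives
$$\text{increase of }V_m\ \le\ F\sum g_m+o(n).\tag{8}$$
Expanding $\frac54(|\Delta|-\frac35)^2+\frac54(|s|-\frac15)^2\ge0$ shows that in every frame
$$g_m\le\tfrac54(\Delta^2+s^2).\tag{9}$$

For distinct marked messages $a,b$, let $A_{ab}$ be the sum of $g_a+g_b$ over the frames sent since both have been marked.

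**Lemma 5.** *The signs can be chosen, as functions of the past outputs, so that always $FA_{ab}\le o(n)$.*

**Proof:** Write $A^+=\max(A,0)$. Before a balanced frame put $w_a=\sum_{b\ne a}A_{ab}^+$ and $W=\sum_aw_a$, with sums over the marked messages. Every pair is counted twice in $W$, so $w_a\le W/2$ for all $a$.

Some set of messages therefore has total weight in $[W/3,2W/3]$. Either one message has weight at least $W/3$, or we can add messages until the total reaches $W/3$. Give this set the sign $1$ and the rest the sign $-1$. Then $|\sum_a\sigma_aw_a|\le W/3$.

Since $|s|\le1-|\Delta|$, we have $g_a\le\frac32\sigma_a\Delta-\frac12|\Delta|$. Hence, whatever is received,
$$\sum_{\{a,b\}}A_{ab}^+(g_a+g_b)=\sum_aw_ag_a\le0 .$$
We have $((A+g)^+)^2\le(A^++g)^2$ and $|g_a|\le2$. So the potential $\sum_{\{a,b\}}(A_{ab}^+)^2$ grows by at most $16K^2$ in a balanced frame. Other frames and newly marked messages leave it unchanged. Therefore $FA_{ab}\le O(F\sqrt{n/F})=o(n)$. ∎

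**Proof of Theorem 2:** As $F=o(n)$, it suffices to consider times $u$ that are multiples of $F$.

The weight of a marked message differs from the common weight of the unmarked ones by the change of $D$ since its marking. This is $O(F)$, which proves (i). Property (iii) follows from (6) and Lemma 4.

For (ii) we must show $V_a(u)+V_b(u)\le o(n)$. Let $u_m$ be the time at which $m$ is marked, with $u_m=u$ if this has not happened by time $u$. Assume $u_a\le u_b$. The first condition in (6) failed one frame before $u_m$, so
$$V_m(u_m)\le-G(u_m)+O(F)\qquad(m=a,b).$$
By (8) and (9),
$$V_a(u_b)\le V_a(u_a)+G(u_b)-G(u_a)+o(n)\le G(u_b)+o(n).$$
Thus $V_a(u_b)+V_b(u_b)\le o(n)$. From $u_b$ to $u$ this sum grows by at most $o(n)$, by (8) and Lemma 5. ∎

## 5. Lower bound on the capacity error function

We interrupt the basic algorithm once, when only a bounded number of pure messages is left. During the interruption we use that each direction has a symbol it cannot change, as is done in [3, Corollary 1] and in the Weight Algorithm of [4]. The last symbols form a confirmation phase, as in errors-and-erasures schemes [9].

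**Proof of the lower bound in Theorem 1:** Assume $C^*>0$, and choose $R,\varepsilon>0$ with $R+4\varepsilon<C^*$. By (3) we can choose $\theta$ with $(1-\delta_1+\tau_1-r\tau_1)\log\beta>R+3\varepsilon$. For large $n$ we then have
$$n_1-k/\log\beta\ge rt_1+\varepsilon n,\tag{10}$$
$$Z(n-T(e),e)\ge k+2\varepsilon n+1\qquad(0\le e\le t_2).\tag{11}$$
We construct a successful algorithm with $\lceil2^{Rn}\rceil$ messages in three stages. All decisions depend only on the received symbols.

**Stage 1.** Run the basic algorithm until the first time $u$ at which $Z(u,e)\ge k+\varepsilon n$, where $e=\min_me_m(u)$, or until $u=n$. From now on, $u$ and $e$ denote these final values.

If $e>t_2$, no message can be correctable, and the remaining symbols are arbitrary. So assume $e\le t_2$. The stopping quantity grows by at most 1 per step, so $Z(u,e)\le k+\varepsilon n+1$. Since $Z$ is nondecreasing and 1-Lipschitz in its first argument, (11) gives
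$$\mu:=n-u\ge T(e)+\varepsilon n.\tag{12}$$
In particular $u<n$, so $Z(u,e)\ge k+\varepsilon n$.

For every message, $e_m(u)$ is at least the absolute difference between the weights of $x^u(m)$ and $y^u$. Equality holds for pure messages. By (i), every pure message has $e_m(u)\le e+o(n)$. By homogeneity and uniform continuity of $Z$ on $[0,1]^2$, every pure message thus satisfies $Z(u,e_m(u))\ge k+\varepsilon n-o(n)$. By (iii), at most $K$ pure messages are left.

**Stage 2.** This stage lasts as long as a pure message exists and time remains. In each step one pure message is *protected*. It sends 1 if it has an error of type $0\to1$, and 0 otherwise. All other messages send the opposite symbol.

Call a step *exceptional* if the output differs from the symbol of the protected message. That message then either gets its first error or ceases to be pure. So there are at most $2K$ exceptional steps. In every other step, all messages except the protected one get an error.

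To specify the protected message, put $e^*=\max(e,t_1)$ and
$$\mu_0=\begin{cases}\mu&\text{if }2t_2\le d_2+e^*,\\ 2(e^*-e)+4K+2&\text{otherwise.}\end{cases}$$
In the second case $T(e)\ge d_2+e^*-2e\ge2(e^*-e)$, so $\mu_0\le\mu$ for large $n$. During the first $\mu_0$ steps, never protect the same message twice in a row unless it is the only pure message. Afterwards, protect the pure message with the smallest index.

**Stage 3.** This stage begins when no pure message is left. At times up to $n_1$, continue the basic algorithm as if Stage 2 had not taken place. At later times, one message with the fewest errors overall sends 0, and all others send 1.

Suppose that at time $n$ the message $a$ is correctable and a message $b\ne a$ is detectable. There are two cases.

*Case 1: no message is pure at time $n$.* Then $e_a(n)\le t_1$ and $e_b(n)\le d_1$. Hence $e\le t_1$ and $T(e)\ge t_2+d_1-2t_1\ge d_1-t_1$. By (12), $u\le n_1$.

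Thus the first $n_1$ steps consist of some number $j$ of steps of Stage 2 and $n_1-j$ steps of the basic algorithm. By (ii), (10) and $r\ge3$, every $m\ne a$ satisfies
$$r\big(e_a(n_1)+e_m(n_1)\big)\ge2\Big(n_1-j-\frac k{\log\beta}\Big)+r(j-2K)-o(n)\ge2rt_1+2\varepsilon n-o(n).$$
For large $n$ this gives $e_a(n_1)+e_m(n_1)>2t_1+2K$. So from time $n_1$ on, $a$ is the unique message with the fewest errors. Every later step that is not exceptional gives an error to $a$ or to $b$. Therefore
$$e_a(n)+e_b(n)>2t_1+(n-n_1)=t_1+d_1,$$
a contradiction.

*Case 2: some message is pure at time $n$.* Then Stage 2 lasts for all $\mu$ steps. By (12),
$$e_a(n)+e_b(n)\ge2e+\mu-2K>t_2+d_1 .$$
Since $e_a(n)\le t_2$, we get $e_b(n)>d_1$. So $b$ is pure throughout, and $e_b(n)\le d_2$. In particular $a$ is never the only pure message. It therefore gets at least $\lfloor\mu_0/2\rfloor-2K$ errors in the first $\mu_0$ steps of Stage 2.

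If $2t_2\le d_2+e^*$, then $\mu_0=\mu\ge2(t_2-e)+\varepsilon n$. This gives $e_a(n)>t_2$, a contradiction.

Otherwise $a$ has more than $e^*\ge t_1$ errors after these $\mu_0$ steps. Being correctable, $a$ is pure throughout. Then $b$ is never the only pure message either, and it also has more than $e^*$ errors after these steps. Whichever of $a,b$ has the larger index is never protected again. By (12), it ends with more than
$$e^*+\mu-\mu_0-2K\ge d_2+\varepsilon n-6K-2>d_2$$
errors, again a contradiction.

The algorithm is thus successful for all large $n$. Since $R$ can be arbitrarily close to $C^*$, Theorem 1 follows. ∎

**Remark 1.** Section 3 uses purity only for errors of type $1\to0$. So Theorem 1 remains true if "unidirectional" is replaced by "of type $1\to0$". In the setting of [7], one may additionally ask to correct $\tau_3n$ and detect $\delta_3n$ errors of this type, where $\tau_3\ge\tau_2$ and $1\ge\delta_3\ge\max(\tau_3,\delta_2)$. The capacity error function is then $C(\tau_1,\tau_3,\delta_1,\delta_3)$.

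## 6. Comparison with the rubber method

To evaluate (4) we use the convex function $\psi_\rho(\xi)=Z(\rho+2\xi,\xi)$ on $\xi\ge0$. Taking $\eta=\varphi^{-2}$ in (2), for which $2-\eta=\varphi$, gives $\psi_\rho\ge\rho\log\varphi$. For $\rho\ge0$, equality holds at $\xi=\rho/\sqrt5$. For $\rho\le0$, the function vanishes at 0 and is nondecreasing. We also use that $Z(v+\xi,\xi)$ is nonincreasing in $\xi$, which follows from (2) and $\eta(2-\eta)\le1$.

**Corollary 1.** *The capacity error function for correcting $\tau n$ unidirectional errors and detecting all unidirectional errors is*
$$C(0,\tau,0,1)=R_D(\tau):=\begin{cases}R_Z(\tau)&\text{if }0\le\tau\le\sqrt5-2,\\ (1-2\tau)\log\varphi&\text{if }\sqrt5-2\le\tau\le\frac12,\\ 0&\text{if }\tau\ge\frac12 .\end{cases}$$
*It is the same if $\tau n$ symmetric errors must be detected instead, or in addition:*
$$C(0,\tau,\tau,\tau)=C(0,\tau,\tau,1)=R_D(\tau).$$

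**Proof:** The first term of (4) is at least $1-\tau$. By convexity, $1-\tau\ge R_Z(\tau)\ge R_D(\tau)$. For $\tau\ge\frac12$ we have $\lambda(0)\ge1$ in all three cases, so the second term is 0. For $\tau\le\frac12$ we have $\lambda(\xi)=2\tau-2\xi$. The second term is then the minimum of $\psi_{1-2\tau}$ on $[0,\tau]$, attained at $\min\{\tau,(1-2\tau)/\sqrt5\}$. ∎

The middle line is the rate of the modified rubber method of [3] with a rubber of length 2. So under either detection requirement, neither this line nor the cutoff $\tau=\frac12$ can be improved. This is a statement about the rate: we do not claim that the rubber algorithm itself detects these errors.

**Remark 2.** The loss from $R_Z$ to $R_D$ is special to binary codes with feedback. Without feedback, a code correcting $t$ unidirectional errors has a constant weight subcode that is smaller by a factor of at most $n+1$. This subcode detects all unidirectional errors, because all its pure messages have the same number of errors. For the channels $\Gamma_U^q$ of [3] with $q\ge3$, the zero-error code of [3, Corollary 1] lets the sender report in two symbols whether more than $t$ errors have occurred.

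The next corollary describes the transition between no detection and full detection.

**Corollary 2.** *Let $0\le\tau\le\delta\le1$. If $\tau\le\sqrt5-2$ or $\delta\ge2\tau-(1-2\tau)/\sqrt5$, then $C(0,\tau,0,\delta)=R_D(\tau)$. Otherwise*
$$C(0,\tau,0,\delta)=Z(1+2\tau-2\delta,\ 2\tau-\delta).$$

**Proof:** The first term of (4) is 1, and $\lambda(\xi)=\min\{2\tau-2\xi,\delta-\xi\}$. For $\xi\le2\tau-\delta$ the function to be minimized is $Z(1-\delta+\xi,\xi)$, which is nonincreasing. It remains to minimize $\psi_{1-2\tau}$ over $\max\{0,2\tau-\delta\}\le\xi\le\tau$. The minimum is at the point of this interval nearest to $(1-2\tau)/\sqrt5$. ∎

At the endpoint $\delta=\tau$ the value is $R_Z(\tau)$. Thus, without detection, the rate of [4] is optimal for the unidirectional channel and, by Remark 1, for the Z-channel.

In [3] the symmetric and the unidirectional channel are compared using a separate code for each. We can now decide when one code is optimal for both. The convex function $R_Z(\tau)-(1-\frac32\tau)\log\varphi$ is negative at $\sqrt5-2$ and positive at 1. Let $\tau^*\approx0.594$ be its unique zero between these points, and let $R_0=R_Z(\tau^*)\approx0.075$.

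**Corollary 3.** *Let $0<R<1$, and define $\tau_1\le\tau_2$ by $C_S(\tau_1)=R_Z(\tau_2)=R$. Then $C(\tau_1,\tau_2,\tau_1,\tau_2)=R$ if $R\ge R_0$. If $R<R_0$, then*
$$C(\tau_1,\tau_2,\tau_1,\tau_2)=\max\{0,1-\tau_1-\tau_2\}\log\varphi<R .$$

**Proof:** The first term of (4) is $R$, and $\lambda(\xi)=\tau_2+\max(\xi,\tau_1)-2\xi$. For $\xi\ge\tau_1$, the function in the second term is $Z(1-\tau_2+\xi,\xi)\ge Z(1,\tau_2)=R$. For $\xi\le\tau_1$ it is $\psi_\rho(\xi)$ with $\rho=1-\tau_1-\tau_2$. Hence $C=R$ if $\rho\ge\sqrt5\,\tau_1$. Otherwise $C=\min\{R,\max(\rho,0)\log\varphi\}$.

If $\tau_1<(3+\sqrt5)^{-1}$, then $R>0.29>R_Z(\frac13)>R_0$. So $\tau_2<\frac13$, which gives $\rho\ge\sqrt5\,\tau_1$ and $C=R$.

If $\tau_1\ge(3+\sqrt5)^{-1}$, then $R=(1-3\tau_1)\log\varphi$ and $1-3\tau_1\le\sqrt5\,\tau_1$. Thus $C<R$ if and only if $\rho<1-3\tau_1$, that is, $\tau_2>2\tau_1$. This is equivalent to $R_Z(\tau_2)>(1-\frac32\tau_2)\log\varphi$. Here $R<0.3<R_Z(\sqrt5-2)$, so $\tau_2>\sqrt5-2$. The condition therefore says $\tau_2>\tau^*$, that is, $R<R_0$. ∎

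## 7. Conclusion

We have determined the capacity error function of binary codes with noiseless feedback for every combination of correction and detection of symmetric and unidirectional errors. If all unidirectional errors must be detected, the optimal rate follows the curve of [4] up to $\tau=\sqrt5-2$ and the rubber line of [3] from there to $\tau=\frac12$. If only correction is required, optimal protection against the two kinds of errors is compatible exactly at the rates $R\ge R_0$, among $0<R<1$.

Our algorithm keeps track of exponentially many messages. It remains open whether an algorithm as simple as the rubber method achieves (4), and what the corresponding function is for larger alphabets when symmetric errors are included.
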